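\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ceil}[1]{\lceil #1\rceil}

\title{On the Gaussian approximation of the minimum distance criterion for threshold selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimum distance selection procedure (MDSP) of Clauset et al.\ (2009) fits a power law to the $k$ largest observations and picks the $k$ with the smallest Kolmogorov--Smirnov distance. For iid Pareto data, Drees, Jan{\ss}en, Resnick and Wang (2020) approximated these distances, simultaneously for all $k$, by suprema of a Gaussian process. We give a short and elementary proof of their theorem, with a slightly smaller remainder. In terms of the normalized log-spacings, the fitted tail and its Gaussian counterpart are described by the same linear functional, which makes the comparison a one-step linearization. Moreover, an explicit coupling, proved here in full, takes the place of the Koml\'os--Major--Tusn\'ady theorem.
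\end{abstract}

\noindent\textbf{Key words.} Power Laws, Threshold Selection, Hill Estimator, R\'enyi Representation, Strong Approximation

\smallskip
\noindent\textbf{AMS subject classifications.} 62G32, 62G30, 62E20, 60F17

\section{Introduction}

Incomes, insurance claims and node degrees in networks are often modeled by power laws. Such a model is usually plausible only for the largest observations, so one has to decide where the tail begins before its index can be estimated. Many rules for this decision exist; see \cite{BD26} for a review. The rule of Clauset et al.\ \cite{CSN09} is especially popular in network science.

Its asymptotic analysis was begun by Drees et al.\ \cite{DJRW20}. Their main theorem is a Gaussian approximation of the selection criterion for Pareto samples, which explains why the rule frequently discards useful data. Subsequently, Bhattacharya et al.\ \cite{BCHZ20} proved consistency of the resulting tail index estimator for continuous regularly varying distributions, and Wang \cite{Wang26} obtained limit laws for degree data from random graphs. These papers address other questions, and we know of no proof of the approximation theorem besides the original one. Our purpose is to give a simpler one. First we recall the procedure.

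\subsection{Minimum distance selection procedure (MDSP)}

Let $X_{1:n}\le\dots\le X_{n:n}$ be the order statistics of positive observations $X_1,\dots,X_n$. For $2\le k\le n$, the Hill estimator \cite{Hill75} with threshold $X_{n-k+1:n}$ is
\[
 \hat\alpha_{n,k}:=\bigg(\frac1{k-1}\sum_{j=1}^{k-1}\log\frac{X_{n-j+1:n}}{X_{n-k+1:n}}\bigg)^{-1}.
\]
The quality of the fit is measured by
\begin{equation}\label{eq:D}
 D_k:=\sup_{y\ge1}\bigg|\frac1{k-1}\sum_{j=1}^{n}1_{(y,\infty)}\Big(\frac{X_{n-j+1:n}}{X_{n-k+1:n}}\Big)-y^{-\hat\alpha_{n,k}}\bigg|.
\end{equation}
The MDSP selects the smallest minimizer $k_n^*$ of $D_k$ over $\{2,\dots,n\}$ and reports $\hat\alpha_{n,k_n^*}$.

\subsection{Summary}

The proof in \cite{DJRW20} writes uniform order statistics as ratios of exponential partial sums and applies the Koml\'os--Major--Tusn\'ady (KMT) theorem \cite{KMT75,KMT76} to these sums. It then expands every logarithm in the Hill estimator, expands the fitted tail, and passes in several steps from sums and maxima to integrals and suprema. The last part relies on laws of the iterated logarithm and on L\'evy's modulus of continuity.

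We also couple exponential variables with a Brownian motion, but we take them to be the normalized log-spacings. This has three effects.
\begin{itemize}
\item The reciprocal of the Hill estimator is exactly a sample mean, so no termwise expansion is needed.
\item The limit process arises directly in continuous time, from an exact integration by parts. No Riemann sums occur.
\item The coupling error passes to $D_k$ without the extra logarithmic factor incurred in \cite{DJRW20}. A coupling with error $\log^2$ therefore suffices, and one can be read off from an identity between beta distributions. The KMT theorem is not needed.
\end{itemize}
Apart from textbook facts about exponential, gamma and normal variables, we use only Gaussian and chi-square tail bounds, the Borel--Cantelli lemma and the strong law of large numbers.

Several ingredients are classical. The representation by spacings is due to R\'enyi \cite{Renyi53} and is a standard tool for the Hill estimator; see \cite{Hill75,Mason82} and, for the MDSP, \cite{BCHZ20}. The transformation \eqref{eq:B} of Brownian motion was studied by Jeulin and Yor \cite{JY90}. The dyadic layout of our coupling is that of \cite{KMT75}; what we avoid is the quantile inequality that is normally needed at each dyadic step (see \cite{Kri20} for an account). The formula \eqref{eq:jumps} and the rescaling of a single Brownian motion are taken from \cite{DJRW20}.

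Section \ref{sec:Pareto} states the results and explains the idea. The appendix contains the proofs.

\section{The Pareto case}\label{sec:Pareto}

From now on, $X_i$, $i\in\N$, are iid with cdf $F$ given by
\begin{equation}\label{eq:Par}
 1-F(x)=cx^{-\alpha},\qquad x\ge c^{1/\alpha},
\end{equation}
where $\alpha,c>0$. The difference inside the modulus in \eqref{eq:D} vanishes at $1$ and at $\infty$ and is monotone between its jumps. Hence
\begin{equation}\label{eq:jumps}
 D_k=\max_{1\le j<k}\ \max_{i\in\{j-1,j\}}\bigg|\Big(\frac{X_{n-j+1:n}}{X_{n-k+1:n}}\Big)^{-\hat\alpha_{n,k}}-\frac i{k-1}\bigg|.
\end{equation}

\begin{theorem}\label{th:main}
Assume \eqref{eq:Par}. On an extension of the probability space there are Brownian motions $W_n$ such that
\begin{equation}\label{eq:main}
 n^{1/2}D_{\ceil{nt}}=\sup_{0<s\le1}|Z_n(s,t)|+O_P\Big(\frac{\log^2(nt)}{n^{1/2}t}\Big)
\end{equation}
uniformly for $t\in[2/n,1]$, where
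\[
 Z_n(s,t):=\Big(\frac{W_n(st)}{st}-\frac{W_n(t)}t\Big)s+\bigg(\int_0^1\frac{W_n(tx)}{tx}\,dx-\frac{W_n(t)}t\bigg)s\log s.
\]
\end{theorem}

Uniformity means that the supremum over $t$ of the absolute remainder divided by the stated rate is stochastically bounded. Theorem 2.1 of \cite{DJRW20} is the same assertion with the larger numerator $\log(nt)(\log(nt)+(\log n)^{1/2})$.

The idea of the proof is as follows. By R\'enyi's representation, the normalized log-spacings
\begin{equation}\label{eq:xi}
 \xi_i:=\alpha\, i\log\frac{X_{n-i+1:n}}{X_{n-i:n}},\qquad 1\le i<n,
\end{equation}
are iid standard exponential. Summing over $i$, and then over $j$, gives
\begin{equation}\label{eq:Renyi}
 \alpha\log\frac{X_{n-j+1:n}}{X_{n-k+1:n}}=\sum_{j\le i<k}\frac{\xi_i}i,
 \qquad
 \frac\alpha{\hat\alpha_{n,k}}=\frac1{k-1}\sum_{1\le i<k}\xi_i .
\end{equation}
The first sum is an integral of $1/y$ with respect to $S(y):=\sum_{1\le i<y}\xi_i$. On the Gaussian side, if $W$ is a Brownian motion, then so is
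\begin{equation}\label{eq:B}
 B(y):=W(y)-\int_0^y\frac{W(z)}z\,dz,
\end{equation}
and the integrals of $1/y$ with respect to $B$ are the increments of $W(y)/y$. Replacing $S(y)$ by $y+B(y)$ in the two formulas \eqref{eq:Renyi} thus produces the two summands of $Z_n$. The next lemma justifies this replacement.

\begin{lemma}\label{lem:coupling}
Given a Brownian motion $B$, there are iid standard exponential $\xi_i$, $i\in\N$, on an extension of the probability space such that $S(y)=\sum_{1\le i<y}\xi_i$ almost surely satisfies
\[
 \sup_{0\le y\le u}|S(y)-y-B(y)|=O(\log^2u),\qquad u\ge2.
\]
\end{lemma}

\begin{remark}\label{rem:KMT}
For exponential variables, the KMT theorem \cite{KMT75,KMT76} states that Lemma \ref{lem:coupling} holds with $\log u$ in place of $\log^2u$. A reader who prefers to quote it may skip the proof of the lemma and take $\eps=(\log u)/u$ in the proof of Theorem \ref{th:main}. With no other change, this improves the numerator in \eqref{eq:main} to $\log(nt)$.
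\end{remark}

For completeness we also derive the limit law of the MDSP, under the same hypothesis as in \cite[Corollary 2.2]{DJRW20}.

\begin{corollary}\label{cor}
Assume \eqref{eq:Par}, and that $t\mapsto\sup_{0<s\le1}|Z_1(s,t)|$ almost surely has exactly one minimizer $T$ in $(0,1]$. Then
\[
 \big(k_n^*/n,\ n^{1/2}(\hat\alpha_{n,k_n^*}-\alpha)\big)\longrightarrow
 \bigg(T,\ \alpha\Big(\int_0^1\frac{W_1(Tx)}{Tx}\,dx-\frac{W_1(T)}T\Big)\bigg)\quad\text{weakly}.
\]
\end{corollary}

\section{Conclusions}

For Pareto data, the MDSP criterion is a simple functional of the random walk formed by the normalized log-spacings. Its Gaussian approximation follows from one linearization, and the remainder has the order of the coupling error divided by the number of order statistics used. An elementary coupling already yields the theorem of \cite{DJRW20}, and the optimal coupling saves a further logarithm. We have not treated the model with a structural break from \cite[Section 3]{DJRW20}, nor the uniqueness assumed in Corollary \ref{cor}.

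\appendix
\section{Proofs}

All $O$-terms below hold almost surely, with constants that may depend on the sample point but on none of the indices or arguments. Every Brownian motion $W$ satisfies
\begin{equation}\label{eq:osc}
 \max_{i\le y\le j}|W(y)-W(i)|=O\big(((j-i)\log(j+1))^{1/2}\big)\qquad\text{for integers }0\le i<j.
\end{equation}
Indeed, by the reflection principle the maximum exceeds $(6(j-i)\log(j+1))^{1/2}$ with probability at most $2(j+1)^{-3}$, which is summable over all pairs $(i,j)$.

\begin{proof}[Proof of Theorem \ref{th:main}]
Let $W$ be a Brownian motion and define $B$ by \eqref{eq:B}; the integral converges absolutely since $E|W(z)|\le z^{1/2}$. We have $\operatorname{Cov}(B(x),W(z))=-z\log^+(x/z)$, and so $\operatorname{Cov}(B(x),B(y))=\int_0^x\log(x/z)\,dz=x$ for $x\le y$. Thus the continuous centered Gaussian process $B$ is a Brownian motion. Take $(\xi_i)$ and $S$ from Lemma \ref{lem:coupling}.

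Formulas \eqref{eq:jumps} and \eqref{eq:Renyi} express $D_k$ and $\hat\alpha_k=\hat\alpha_{n,k}$ as functions of $\xi_1,\dots,\xi_{k-1}$ which do not involve $n$. We use them to define these statistics for all $k\ge2$. Put
\[
 Z(s,u):=\frac{W(su)-sW(u)-B(u)\,s\log s}u,\qquad M(u):=\sup_{0<s\le1}|Z(s,u)|.
\]
For real $u\ge2$, write $k:=\ceil u$ and $\eps:=(\log^2u)/u<1$. We claim that
\begin{equation}\label{eq:goal}
 D_k=M(u)+O(\eps).
\end{equation}
For $W_n(x):=n^{-1/2}W(nx)$ one has $Z_n(s,t)=n^{1/2}Z(s,nt)$, so \eqref{eq:goal} with $u=nt$ gives \eqref{eq:main} for these versions of the $D_k$. To obtain it for the original sample, draw $W_n$ from its conditional law given $\xi_1,\dots,\xi_{n-1}$, evaluated at the spacings \eqref{eq:xi}. This leaves the law of the remainder unchanged. It remains to prove \eqref{eq:goal}.

\medskip\noindent\emph{An exact representation.}
For $0<s\le1$ consider the linear functional
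\[
 L_sg:=\frac{g(u)}u-\frac{g(su)}{su}+\int_{su}^u\frac{g(y)}{y^2}\,dy,
 \qquad\text{which satisfies}\qquad |L_sg|\le\frac2{su}\sup_{[0,u]}|g|.
\]
It maps $1_{(i,\infty)}$ to $1/i$ if $su\le i<u$ and to $0$ otherwise, so that $L_sS=\sum_{\ceil{su}\le i<k}\xi_i/i$. It maps $g(y)=y$ to $-\log s$. Finally, $B(y)/y^2$ is the derivative of $y^{-1}\int_0^yW(z)z^{-1}dz=(W(y)-B(y))/y$, so that $L_sB=W(u)/u-W(su)/(su)$. Lemma \ref{lem:coupling} therefore gives
\begin{equation}\label{eq:LS}
 -L_sS=\log s+\frac{W(su)}{su}-\frac{W(u)}u+O(\eps/s).
\end{equation}

Let $\theta:=\hat\alpha_k/\alpha=(k-1)/S(u)$ and $p(s):=\exp(-\theta L_sS)$. The function $p$ is nondecreasing, and by \eqref{eq:Renyi} $p(s)$ is the power appearing in \eqref{eq:jumps} for $j=\ceil{su}$. If $j<k$, then $(j-1)/(k-1)$ and $j/(k-1)$ both lie within $2/u$ of $s$. If $j=k$, then $p(s)=1$ lies within $1/u$ of $s$. Hence
\[
 \Big|D_k-\sup_{0<s\le1}|p(s)-s|\Big|\le\frac2u=O(\eps),
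\]
and it suffices to show
\begin{equation}\label{eq:lin}
 p(s)=s+Z(s,u)+O(\eps),\qquad 0<s\le1.
\end{equation}

\noindent\emph{Linearization.}
By \eqref{eq:osc} with $i=0$, both $W(su)$ and $B(su)$ are $O(((su+1)\log u)^{1/2})$. Since $\log u=O(u\eps)$ and $|\log s|\le s^{-1/2}$, it follows that
\begin{equation}\label{eq:size}
 \frac{|W(su)|+|B(su)|}u+|Z(s,u)|=O\big((\eps s)^{1/2}+\eps\big),\qquad 0<s\le1.
\end{equation}
In particular, $B(u)/u=O(\eps^{1/2})$. The ratio $S(u)/u=1+B(u)/u+O(\eps)$ is bounded away from $0$, because it tends to $1$ and is at least $\xi_1/u$. As $(k-1)/u=1+O(\eps)$, we obtain
\begin{equation}\label{eq:theta}
 \theta=1-B(u)/u+O(\eps).
\end{equation}

Suppose that $s\ge\eps$, and put $\delta:=(\eps/s)^{1/2}\le1$. By \eqref{eq:size}, the Brownian terms in \eqref{eq:LS} and \eqref{eq:theta} are $O(\delta)$, and so is $Z(s,u)/s$. Moreover, $\eps|\log s|\le\delta^2$. Multiplying \eqref{eq:LS} by \eqref{eq:theta} thus yields
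\[
 \log p(s)=\log s+Z(s,u)/s+O(\delta^2).
\]
Exponentiating gives $p(s)=s\,(1+Z(s,u)/s+O(\delta^2))$, which is \eqref{eq:lin}.

In particular, $p(\eps)=O(\eps)$. If $s<\eps$, then $0<p(s)\le p(\eps)$, and $Z(s,u)=O(\eps)$ by \eqref{eq:size}. So every term in \eqref{eq:lin} is $O(\eps)$, and \eqref{eq:lin} holds in this case too.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:coupling}]
Let $I=(b-m,b]$ range over the dyadic intervals with $m\in\{2,4,8,\dots\}$ and $b\in\{m,2m,\dots\}$, and let $I'$ and $I''$ be the left and the right half of $I$. For an interval $J$, write $\xi(J):=\sum_{i\in J}\xi_i$, and let $B(J)$ be the increment of $B$ over $J$. The variables $\zeta_I:=m^{-1/2}(B(I')-B(I''))$ are iid standard normal, by the orthogonality of the Haar functions. Let the $Q_I\sim\chi^2_m$ be independent of each other and of $B$.

We choose the iid exponential sequence $(\xi_i)$ in such a way that
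\begin{equation}\label{eq:match}
 \frac{\xi(I')-\xi(I'')}{\xi(I)}=\frac{\zeta_I}{(\zeta_I^2+Q_I)^{1/2}}\qquad\text{for all }I.
\end{equation}
This can be done, by sampling from the conditional law of $(\xi_i)$ given the left-hand sides, because the two families have the same law. Indeed, $\xi(I')/\xi(I)$ is Beta$(m/2,m/2)$, while the right-hand side is symmetric and its square is Beta$(1/2,m/2)$. So both sides have a density proportional to $(1-x^2)^{m/2-1}$ on $(-1,1)$. The right-hand sides are clearly independent. So are the left-hand sides: the ratio of two iid gamma variables is independent of their sum, and hence, by induction on $r$, the ratios for $m\le2^r$ and the sums $\xi(I)$ for $m=2^r$ are all independent.

A $\chi^2_\nu$ variable deviates from $\nu$ by more than $2(\nu\lambda)^{1/2}+2\lambda$ with probability at most $2e^{-\lambda}$, for every $\lambda>0$ (a Chernoff bound; see \cite[Lemma 1]{LM00}). Apply this with $\lambda=3\log b$ to $\zeta_I^2$, $Q_I$ and $2\xi(I)$, which have $1$, $m$ and $2m$ degrees of freedom. At most $b$ intervals end at $b$, so the Borel--Cantelli lemma gives, with $\rho:=((\log b)/m)^{1/2}$,
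\[
 \zeta_I=O(m^{1/2}\rho),\qquad Q_I/m=1+O(\rho+\rho^2),\qquad \xi(I)/m=1+O(\rho+\rho^2).
\]
Let $d_I:=\xi(I')-\xi(I'')-(B(I')-B(I''))$. If $\rho$ is below a sufficiently small random constant, then \eqref{eq:match} yields
\[
 d_I=m^{1/2}\zeta_I\bigg(\frac{\xi(I)/m}{((\zeta_I^2+Q_I)/m)^{1/2}}-1\bigg)=O(m\rho^2).
\]
Otherwise $|d_I|\le\xi(I)+m^{1/2}|\zeta_I|=O(m\rho^2)$ as well. Thus $d_I=O(\log b)$ for all $I$.

Now put $f(i):=\xi_1+\dots+\xi_i-i-B(i)$ for integers $i\ge0$, and let $f_r$ interpolate $f$ linearly between the multiples of $2^r$. Then $f_0(i)=f(i)$, and by the strong law $f_r(i)\to0$ as $r\to\infty$, since $f_r(i)=i\,2^{-r}f(2^r)$ once $2^r\ge i$. On a dyadic interval $I$ of length $2^r$, the difference $f_{r-1}-f_r$ is a tent function which vanishes at the endpoints and equals $d_I/2$ at the midpoint. Its modulus at $i\in I$ is therefore at most $|d_I|\min(1,i2^{-r})$, and this $I$ has $b\le i+2^r$. Telescoping, we get for $i\ge1$
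\[
 f(i)=O\Big(\sum_{r\ge1}\min(1,i2^{-r})\log(i+2^r)\Big)=O(\log^2(2i)).
\]
Finally, $S(y)-y-B(y)=f(i)-(y-i)-(B(y)-B(i))$ for $i<y\le i+1$, so \eqref{eq:osc} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
We use the versions that satisfy \eqref{eq:goal}. Small values of $k$ will be excluded by a lower bound on the continuous function $M$. Let $V(y):=W(y)/y$ and
\[
 G(v):=V(v)-2V(v/2)+V(v/4)\sim N(0,3/v).
\]
The function $Z(s,u)/s$ differs from $V(su)$ by an affine function of $\log s$. For $v\le u\le2v$, its second difference at the points $s=v/u,\ v/(2u),\ v/(4u)$ therefore equals $G(v)$, whence $|G(v)|\le18M(u)$. The probabilities $P\{2^{r/2}|G(2^r)|\le(1+|r|)^{-2}\}$ are summable over $r\in\mathbb Z$, and almost surely no $G(2^r)$ vanishes. So there is a random $\kappa>0$ with
\[
 M(u)\ge\kappa\,u^{-1/2}(1+|\log u|)^{-2}\qquad\text{for all }u>0.
\]
Thus $M(0+)=\infty$, and \eqref{eq:goal} shows that $D_{\ceil u}\sim M(u)$ almost surely as $u\to\infty$.

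By assumption and Brownian scaling, $M$ has a unique minimizer $u_n$ in $(0,n]$. Both $D_k$ and $M(u)$ are positive and, by \eqref{eq:size}, tend to $0$ at infinity. Hence $k_n^*\to\infty$ and $u_n\to\infty$, and almost surely
\[
 M(u_n)\le M(k_n^*)\sim D_{k_n^*}\le D_{\ceil{u_n}}\sim M(u_n).
\]
On the other hand, for $\eta>0$ the variable $\inf\{M(u)/M(u_n):0<u\le n,\ |u-u_n|\ge\eta n\}$ exceeds $1$ almost surely, and its law does not depend on $n$. It follows that $(k_n^*-u_n)/n\to0$ in probability.

Let $B_n(x):=n^{-1/2}B(nx)$ and $t_n:=k_n^*/n$. The pair $(u_n/n,B_n)$ has the law of $(T,B)$, so $(t_n,B_n)\to(T,B)$ weakly in $(0,1]\times C[0,1]$. By \eqref{eq:theta},
\[
 n^{1/2}(\hat\alpha_{k_n^*}-\alpha)=-\alpha\,\frac{B_n(t_n)}{t_n}+O\Big(\frac{\log^2n}{n^{1/2}t_n}\Big).
\]
The continuous mapping theorem gives the joint limit $(T,-\alpha B(T)/T)$, which by \eqref{eq:B} is the asserted one.
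\end{proof}

\end{document}
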